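\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Layer-wise Top-$k$ Sparsification Beats Entire-Model Top-$k$\\ by a Tight Factor of $\sqrt{P}$ on $P$ Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed stochastic gradient descent (SGD), Top-$k$ sparsification with error compensation can be applied to each layer separately (LAGS-SGD) or to the entire gradient (SLGS-SGD). Layer-wise selection lets communication overlap with backpropagation, which saves at most a factor of two per iteration, and the known convergence rates of the two methods agree. We show that their true rates differ. Suppose that the gradient noise is Gaussian with variance $\sigma^2$ and is well conditioned inside each layer, with arbitrary scales across layers. For $P$ workers and compression ratio $c$, we determine up to constant factors the worst-case number of iterations that each method needs to reach gradient norm $\eps$ on a smooth non-convex objective. It is $\Theta(\sigma^2/(P\eps^4)+c/\eps^2)$ for LAGS-SGD, while SLGS-SGD needs an additional $\Theta(\sigma\sqrt c/\eps^3)$ iterations. The ratio is always $O(\sqrt P)$ and reaches this order. The upper bound shows that layer-wise Top-$k$ residuals cancel across workers, a property that the original analysis assumed. The lower bound is an explicit two-layer example that is hard for every step size.
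\end{abstract}

\section{INTRODUCTION}
Data-parallel training of a large neural network is often limited by the time that workers spend exchanging gradients. Top-$k$ sparsification with error compensation \cite{aji,lin} reduces this cost. Each worker sends only the $k$ largest entries of its accumulated gradient and keeps the others for later iterations.

The largest entries can be chosen from the whole model or from each layer. Shi et al.\ \cite{shi} call these methods SLGS-SGD and LAGS-SGD. They proposed the second because it can start communicating before backpropagation ends, and their formula for the resulting speedup per iteration is at most $2$. They also proved that LAGS-SGD has the same form of convergence guarantee as SLGS-SGD, with a compression term of order $c_{max}^3/T$ after $T$ iterations, where $c_{max}$ is the largest compression ratio of a layer. Their proof assumes that the sum of the workers' Top-$k$ vectors approximates the sum of the inputs at least as well as $k$ random entries of that sum would.

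Layer-wise selection thus looks like a concession to the communication schedule. On any given vector, entire-model Top-$k$ has the smallest error among all ways of keeping $k$ entries. We ask how large the advantage of LAGS-SGD can be when the number of iterations is counted too, and find that it grows with the number of workers $P$. Write $C$ for the smoothness constant, $\Delta$ for the initial optimality gap and $\sigma^2$ for the noise variance. We prove three results.

\begin{itemize}
\item If the noise is Gaussian and well conditioned inside each layer (Assumption~\ref{as:noise}), the mean squared gradient norm of LAGS-SGD is
$O\big(\sqrt{C\Delta\sigma^2/(PT)}+c_{max}C\Delta/T\big)$.
We need neither an assumption on the aggregated Top-$k$ vectors nor bounded gradients.
\item On a model with two layers, each with compression ratio $c$ and isotropic Gaussian noise, SLGS-SGD needs $\Omega(C\Delta\sigma\sqrt c/\eps^3)$ iterations to reach gradient norm $\eps$. This holds for every step size, and the bound does not decrease with $P$.
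\item We determine the worst-case complexities of both methods in this noise model. The linear dependence on $c_{max}$ is optimal for LAGS-SGD, and the largest ratio of the two complexities is $\Theta(\sqrt P)$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the methods. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:speedup} derives the exact order of the speedup, and Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}
Error compensation was analyzed in \cite{scj,alistarh,sk}. For identically distributed workers, the best general bound that we know for Top-$k$ is due to Stich \cite{stich}. It gives
\begin{equation}\label{eq:known}
O\left(\frac{C\Delta}{\eps^2}\left(\frac{\sigma^2}{P\eps^2}+\frac{\sigma\sqrt c}{\eps}+c\right)\right)
\end{equation}
iterations, for both methods. The middle term arises because each worker's residual is bounded separately. It is known to disappear for linear compressors \cite{stich}, which excludes Top-$k$, and for a different algorithm with several communication rounds per update \cite{huang}.

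Another way to control the average residual is to assume something about the aggregated vectors \cite{alistarh,shi}. Under assumptions of this type, Duric et al.\ \cite{duric} recently reduced the factor $c_{max}^3$ to $c_{max}^2$. The assumption of \cite{shi} does not hold for all inputs: for the vectors $(2,1)$ and $(-1,-2)$ with $k=1$, the squared aggregated error is $2$ and random selection gives $1$. It is therefore a hypothesis about the trajectory, where \cite{shi} tested it numerically. We replace it by a hypothesis about the noise alone.

The lower bounds of Huang et al.\ \cite{huang} and Tyurin \cite{tyurin} use random sparsifiers, and that of \cite{huang} consists of the first and last terms of \eqref{eq:known}. The tight analysis in \cite{berg} concerns the worst contractive compressor. Such results cannot distinguish two Top-$k$ rules with the same contraction factor.

The closest comparisons of the two rules are the following. Dutta et al.\ \cite{dutta} compare upper bounds for layer-wise and entire-model compression, and find experimentally that either can be better. Eghlidi and Jaggi \cite{eghlidi} observe better accuracy with layer-wise selection, and note that entire-model selection may leave out some layers. Sahu et al.\ \cite{sahu} argue from the total compression error in favor of one threshold for all coordinates. We know of no earlier proof that the convergence rates of the two methods differ.

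Our proofs use several established devices: the auxiliary sequence of \cite{scj,alistarh}, the entropy inequality \cite{blm}, a polymer expansion as in statistical mechanics \cite{fv}, and the Gaussian H\"older inequality of \cite{cdp}. Our hard function reveals one coordinate at a time, following the zero-chain idea of Carmon et al.\ \cite{carmon}.

\section{PRELIMINARIES}\label{sec:prelim}
The objective $f:\R^d\to\R$ has a $C$-Lipschitz gradient and satisfies $f(0)-\inf f\le\Delta$. Its coordinates are divided into layers. Layer $l$ has $d^{(l)}$ coordinates, a budget $1\le k^{(l)}\le d^{(l)}$ and a ratio $c^{(l)}=d^{(l)}/k^{(l)}$. We put $c_{max}=\max_l c^{(l)}$. At iteration $t$, worker $p$ computes
\[
g^p_t=\mu_t+\xi^p_t,\qquad \mu_t=\nabla f(v_t),
\]
where the $\xi^p_t$ are independent $N(0,\Sigma)$ vectors and $\tr\Sigma\le\sigma^2$. A bar denotes the average over workers, $\|\cdot\|$ is the Euclidean norm, and $K$ is an absolute constant whose value may change.

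\textbf{The two methods.} Starting from $v_0=e^p_0=0$, both methods iterate
\begin{equation}\label{eq:alg}
a^p_t=e^p_t+g^p_t,\qquad u^p_t=\mathcal S(a^p_t),\qquad e^p_{t+1}=a^p_t-u^p_t,\qquad v_{t+1}=v_t-\alpha\bar u_t .
\end{equation}
In LAGS-SGD, $\mathcal S$ keeps the $k^{(l)}$ entries of largest magnitude in each layer. In SLGS-SGD, it keeps the $\sum_l k^{(l)}$ entries of largest magnitude overall. Ties are broken by index, and the kept entries are said to be \emph{sent}. The two methods send equally many entries. The first is Algorithm~1 of \cite{shi} with constant step size $\alpha$, whose residual is $\alpha e^p_t$ in our notation. As in \cite{shi}, we measure the error by $A/T$, where
\[
A=\sum_{t<T}\E\|\nabla f(v_t)\|^2 .
\]
All second moments below are finite, because $\nabla f$ grows at most linearly.

\textbf{Two standard estimates.} We recall two arguments from \cite{sk,stich}. The sequence $x_t=v_t-\alpha\bar e_t$ satisfies $x_{t+1}=x_t-\alpha\bar g_t$. Smoothness gives $-2\langle\nabla f(x_t),\mu_t\rangle\le-\|\mu_t\|^2+\alpha^2C^2\|\bar e_t\|^2$, and hence
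\[
\E f(x_{t+1})\le\E f(x_t)-\frac\alpha2\E\|\mu_t\|^2+\frac{\alpha^3C^2}2\E\|\bar e_t\|^2+\frac{\alpha^2C}2\Big(\E\|\mu_t\|^2+\frac{\sigma^2}P\Big).
\]
For $\alpha\le1/(2C)$, summing over $t$ yields
\begin{equation}\label{eq:descent}
A\le\frac{4\Delta}\alpha+\frac{2\alpha CT\sigma^2}P+2\alpha^2C^2\sum_{t<T}\E\|\bar e_t\|^2 .
\end{equation}
Next, suppose that Top-$k$ with ratio at most $c$ acts on a block of coordinates, and restrict $e^p_t$, $\mu_t$, $A$ and $\Sigma$ to this block. Then
\[
\E\|e^p_{t+1}\|^2\le\Big(1-\frac1c\Big)\big(\E\|e^p_t+\mu_t\|^2+\tr\Sigma\big)\le\Big(1-\frac1{2c}\Big)\E\|e^p_t\|^2+2c\,\E\|\mu_t\|^2+\tr\Sigma,
\]
so that
\begin{equation}\label{eq:crude}
\sum_{t<T}\E\|e^p_t\|^2\le4c^2A+2cT\tr\Sigma .
\end{equation}
For either method with $c_{max}\le c$ and $\alpha\le1/(4cC)$, these estimates give
\begin{equation}\label{eq:generic}
\frac AT\le\frac{8\Delta}{\alpha T}+\frac{4\alpha C\sigma^2}P+8\alpha^2C^2c\,\sigma^2 ,
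\end{equation}
and tuning $\alpha$ gives \eqref{eq:known}.

\textbf{Two probabilistic tools.} For probability laws $Q'$ and $Q$ and a $Q'$-integrable variable $X$, the entropy inequality \cite[Chapter~4]{blm} states that
\begin{equation}\label{eq:dv}
\E_{Q'}X\le\mathrm{KL}(Q'\|Q)+\log\E_Q\ee^X .
\end{equation}
Second, let $X_1,\dots,X_n$ be centered jointly Gaussian vectors whose joint covariance is at most $\kappa$ times its block-diagonal part. Then \cite[Theorem~1(i)]{cdp} states that, for nonnegative measurable $\phi_i$,
\begin{equation}\label{eq:cdp}
\E\prod_i\phi_i(X_i)\le\prod_i\big(\E\,\phi_i(X_i)^\kappa\big)^{1/\kappa}.
\end{equation}

\section{UPPER BOUND FOR LAYER-WISE SPARSIFICATION}\label{sec:upper}
\subsection{Notations and Assumptions}
Let $\Sigma^{(l)}$ be the diagonal block of $\Sigma$ belonging to layer $l$, and let $\kappa\ge1$.

\begin{assumption}\label{as:noise}
For each layer there is a scale $s_l\ge0$ with $\kappa^{-1}s_l^2I\preceq\Sigma^{(l)}\preceq s_l^2I$. Moreover, either $\Sigma^{(l)}$ is diagonal or $k^{(l)}\ge\kappa P\log(2\kappa d^{(l)})$.
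\end{assumption}

The scales $s_l$ and the correlations between layers are arbitrary, and the algorithm does not know them.

Our goal is a version of \eqref{eq:crude} for $\bar e_t$ in which the noise term is divided by $P$. The difficulty is that Top-$k$ is biased and the workers interact through $v_t$. We first study one worker that receives pure noise, and then pass to the actual run by \eqref{eq:dv}.

Until Lemma~\ref{lem:cancel}, fix a layer with $s_l=1$ and $k^{(l)}<d^{(l)}$, and drop the indices $l$ and $p$. The vectors $a_t,u_t,e_t$ in this layer are deterministic functions of the inputs $g_0,\dots,g_{T-1}$. Let $Q$ be the law under which these inputs are independent $N(0,\Sigma)$ vectors.

Put $W=\lceil2^{37}\kappa c\rceil$, fix an offset $0\le r<W$, and consider the times $t_j=r+jW<T$ with $j\ge0$. A \emph{site} is a pair $(j,i)$, where $i$ is a coordinate. Define the array
\[
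Y_{j,i}=\frac{e_{t_j,i}}{16\sqrt c}.
\]
The neighboring sites $(j,i)$ and $(j+1,i)$ are \emph{linked} if coordinate $i$ is not sent during $[t_j,t_{j+1})$. An \emph{interval} is a set of sites with the same $i$ and consecutive $j$. A \emph{run} is a maximal interval in which all neighbors are linked. The runs partition the sites.

\subsection{Main Results}
\begin{lemma}\label{lem:tails}
For every set $S$ of sites, $\E_Q\exp\big(\sum_{(j,i)\in S}Y_{j,i}^2\big)\le\ee^{|S|}$.
\end{lemma}
\begin{proof}
Set $g_t=u_t=e_{t+1}=0$ for $t<0$. The windows $J_j=\{t_j-\lceil c\rceil,\dots,t_j-1\}$ are disjoint. Let
\[
H_j=\min_{t\in J_j}\|e_{t+1}\|_\infty,\qquad R_{j,i}=\max_{t\in J_j}\big|g_{t,i}+\dots+g_{t_j-1,i}\big|.
\]
Follow coordinate $i$ from the time that attains $H_j$, or from its last reset if that is later. This shows $|e_{t_j,i}|\le H_j+R_{j,i}$, so $Y_{j,i}^2\le(H_j^2+R_{j,i}^2)/(128c)$. Let $S_j=\{i:(j,i)\in S\}$. By the Cauchy--Schwarz inequality it suffices to prove
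\begin{equation}\label{eq:two}
\E_Q\exp\Big(\sum_{(j,i)\in S}\frac{R_{j,i}^2}{64c}\Big)\le\ee^{|S|},\qquad
\E_Q\exp\Big(\sum_j\frac{|S_j|H_j^2}{64c}\Big)\le\ee^{|S|}.
\end{equation}

The first integrand is convex in the inputs, so replacing $\Sigma$ by $I\succeq\Sigma$ can only increase its mean. The $R_{j,i}$ are then independent, and Doob's inequality gives $\Pr(R_{j,i}>x)\le2\ee^{-x^2/(4c)}$. Each factor therefore has mean at most $1+2/15$.

For the second bound, let $\rho=1-1/(8c)$ and
\[
\lambda_t=\frac1{16cd}\max_{j:\,t_j>t}|S_j|\rho^{t_j-1-t},
\]
where an empty maximum is zero. Then $\lambda_t\le1/(16c)$, $\lambda_t\ge\rho\lambda_{t+1}$ and $\sum_t\lambda_t\le|S|/(2d)$. Also $\lambda_t\ge|S_j|/(32cd)$ on $J_j$. Comparing with $\Sigma=I$ again, we get
\[
\E_Q\big[\ee^{\lambda_t\|a_t\|^2}\,\big|\,g_0,\dots,g_{t-1}\big]\le(1-2\lambda_t)^{-d/2}\exp\Big(\frac{\lambda_t\|e_t\|^2}{1-2\lambda_t}\Big).
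\]
Since $(1-2\lambda_t)^{-d/2}\le\ee^{2d\lambda_t}$, successive conditioning gives
\[
\E_Q\exp\sum_t\Big(\lambda_t\|a_t\|^2-\frac{\lambda_t\|e_t\|^2}{1-2\lambda_t}\Big)\le\ee^{|S|}.
\]
We have $e_0=0$, $\|a_t\|^2=\|u_t\|^2+\|e_{t+1}\|^2$ and $\|e_{t+1}\|^2\le c\|u_t\|^2$. Moreover,
\[
\frac{\lambda_{t+1}}{1-2\lambda_{t+1}}\le\rho^{-2}\lambda_t\le\Big(1+\frac1{2c}\Big)\lambda_t .
\]
So the exponent is at least $\frac12\sum_t\lambda_t\|u_t\|^2$. Finally, Top-$k$ satisfies $\|u_t\|^2\ge k\|e_{t+1}\|_\infty^2$, so $\sum_{t\in J_j}\|u_t\|^2\ge dH_j^2$. This proves \eqref{eq:two}.
\end{proof}

\begin{corollary}\label{cor:links}
Any $n$ given pairs of neighboring sites are all linked with $Q$-probability at most $(\ee/128)^n$.
\end{corollary}
\begin{proof}
For the pair $(j,i),(j+1,i)$, put $Z_{j,i}=\sum_{t_j\le t<t_{j+1}}g_{t,i}/(16\sqrt c)$. These $n$ variables form a centered Gaussian vector $Z$ with covariance at least $2^{29}I$, so $\E_Q\ee^{-\|Z\|^2/4}\le2^{-14n}$. Let $S$ be the set of the at most $2n$ sites in the pairs. If all pairs are linked, then $Z_{j,i}=Y_{j+1,i}-Y_{j,i}$, and so $\|Z\|^2\le4\sum_SY_{j,i}^2$. By Cauchy--Schwarz and Lemma~\ref{lem:tails}, the probability is at most
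\[
\E_Q\exp\Big(\frac12\sum_SY_{j,i}^2-\frac18\|Z\|^2\Big)\le\ee^n2^{-7n}.\qedhere
\]
\end{proof}

For a deterministic array $h$ on the sites and an interval $I$, write $X_I=\sum_{(j,i)\in I}h_{j,i}Y_{j,i}$.

\begin{lemma}\label{lem:cosh}
For every $h$, $\ \E_Q\prod_{\text{runs }I}\cosh X_I\le\ee^{4\|h\|^2}$.
\end{lemma}
\begin{proof}
Let $h_I$ and $Y_I$ be the Euclidean norms of $h$ and $Y$ on $I$. We have $|X_I|\le h_IY_I\le h_I^2+Y_I^2/4$ and $Y_I^2/2\le\ee^{Y_I^2/4}$. Hence
\[
\cosh X_I\le1+\tfrac12X_I^2\ee^{|X_I|}\le\ee^{h_I^2}\big(1+h_I^2\ee^{Y_I^2/2}\big).
\]
The factors $\ee^{h_I^2}$ multiply to $\ee^{\|h\|^2}$. Expand the product of the other factors as a sum over families $\mathcal I$ of disjoint intervals. By Cauchy--Schwarz, Lemma~\ref{lem:tails} and Corollary~\ref{cor:links}, the term of $\mathcal I$ satisfies
\[
\E_Q\Big[\mathbf 1\{\text{all }I\in\mathcal I\text{ are runs}\}\prod_{I\in\mathcal I}h_I^2\ee^{Y_I^2/2}\Big]
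\le\prod_{I\in\mathcal I}h_I^2\,\ee^{|I|/2}\Big(\frac{\ee}{128}\Big)^{(|I|-1)/2}
\le\prod_{I\in\mathcal I}\sqrt{\ee}\,h_I^2\,4^{1-|I|}.
\]
The sum over all families is thus at most $\exp(\sqrt{\ee}\sum_Ih_I^24^{1-|I|})$, where $I$ ranges over all intervals. A site lies in at most $n$ intervals of length $n$, and $\sqrt{\ee}\sum_{n\ge1}n4^{1-n}<3$. So the sum is at most $\ee^{3\|h\|^2}$.
\end{proof}

For diagonal $\Sigma$, the runs have independent signs, and Lemma~\ref{lem:cosh} will show that $Y$ is sub-Gaussian. For correlated noise we will replace Top-$k$ by fixed thresholds, which act on each coordinate separately, and pay for describing those thresholds.

Let $|a_t|_{(n)}$ be the $n$th largest magnitude in $a_t$. The gap $\delta_t=|a_t|_{(k)}-|a_t|_{(k+1)}$ is almost surely positive. Define the positive integers
\[
b_t=\lfloor1/\delta_t\rfloor+1,\qquad n_t=\lfloor b_t|a_t|_{(k+1)}\rfloor+1 .
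\]
Then $|a_t|_{(k+1)}<n_t/b_t<|a_t|_{(k)}$. Put $\ell=0$ if $\Sigma$ is diagonal, and otherwise put
\[
\ell=\sum_{t<T}\log\big(n_t(n_t+1)b_t(b_t+1)\big).
\]

\begin{lemma}\label{lem:subg}
For every $h$, $\ \E_Q\exp(\langle h,Y\rangle-\ell/2)\le\ee^{8\kappa\|h\|^2}$.
\end{lemma}
\begin{proof}
First let $\Sigma$ be diagonal. Let $\nu_{t,i}$ count how often coordinate $i$ is sent before time $t$, and let $\omega_{i,n}$ be independent uniform signs, independent of $g$. Put $g'_{t,i}=\omega_{i,\nu_{t,i}}g_{t,i}$. Given $\omega$, the signs used at time $t$ are determined by earlier inputs, so $g'$ also has law $Q$. Selection depends only on magnitudes. By induction on $t$, the input $g'$ therefore sends the same coordinates as $g$ and has residuals $\omega_{i,\nu_{t,i}}e_{t,i}$. Each $X_I$ is thus multiplied by its own independent sign. Averaging over $\omega$ gives $\E_Q\ee^{\langle h,Y\rangle}=\E_Q\prod_I\cosh X_I$, and Lemma~\ref{lem:cosh} applies.

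Now let $\Sigma$ be non-diagonal. Fix any deterministic sequence of pairs $(n'_t,b'_t)_{t<T}$ of positive integers. Consider the rule that sends coordinate $i$ when $|a_{t,i}|>n'_t/b'_t$, and define $Y$, the runs and $X_I$ for this rule. Then
\[
\phi_i=\prod_{\text{runs }I\text{ of coordinate }i}\ee^{2X_I}\cosh(2\kappa X_I)^{-1/\kappa}
\]
depends only on $(g_{t,i})_{t<T}$. The sign argument, applied to this coordinate alone, gives $\E_Q\phi_i^\kappa=1$. Since $\Sigma\preceq I\preceq\kappa\operatorname{diag}\Sigma$, inequality \eqref{eq:cdp} gives $\E_Q\prod_i\phi_i\le1$.

Average this inequality over all sequences with the weights $\prod_t\big(n'_t(n'_t+1)b'_t(b'_t+1)\big)^{-1}$, which sum to one. Inside the expectation, keep only the term of the sequence $(n_t,b_t)_t$. Its weight is $\ee^{-\ell}$, and its threshold rule reproduces Top-$k$ on the given input. With $\Pi=\prod_I\cosh(2\kappa X_I)$ taken over the runs of Top-$k$, we obtain
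\[
\E_Q\big[\ee^{2\langle h,Y\rangle-\ell}\,\Pi^{-1/\kappa}\big]\le1 .
\]
Cauchy--Schwarz, Jensen's inequality and Lemma~\ref{lem:cosh} for $2\kappa h$ now give
\[
\E_Q\ee^{\langle h,Y\rangle-\ell/2}\le(\E_Q\Pi)^{1/(2\kappa)}\le\ee^{8\kappa\|h\|^2}.\qedhere
\]
\end{proof}

We return to the actual run with $P$ workers. The next lemma takes the place of the aggregation assumption of \cite{shi}.

\begin{lemma}\label{lem:cancel}
Let $D=\kappa^2c_{max}$. Under Assumption~\ref{as:noise}, LAGS-SGD with any step size satisfies
\[
\sum_{t<T}\E\|\bar e_t\|^2\le K\Big(D^2A+\frac{DT\sigma^2}P\Big).
\]
\end{lemma}
\begin{proof}
It suffices to prove this for each layer, with $A$ restricted to the layer and $\tr\Sigma^{(l)}$ in place of $\sigma^2$. If $k^{(l)}=d^{(l)}$ the residual vanishes, and if $s_l=0$ we use \eqref{eq:crude}. Otherwise divide the layer's gradients by $s_l$ and use the notation above. Let $M$ be the number of sites for the offset $r$.

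Under $Q^{\otimes P}$ the workers are independent, so Lemma~\ref{lem:subg} gives
\[
\E_{Q^{\otimes P}}\exp\Big(\langle h,\bar Y\rangle-\frac P2\bar\ell\Big)\le\ee^{8\kappa\|h\|^2/P}.
\]
Integrating over $h\sim N(0,\frac P{32\kappa}I)$ yields
\begin{equation}\label{eq:null}
\E_{Q^{\otimes P}}\exp\Big(\frac P{64\kappa}\|\bar Y\|^2-\frac P2\bar\ell\Big)\le2^{M/2}.
\end{equation}
Let $Q'$ be the law of this layer's gradients $(g^p_t)_{p,\,t<T}$ in the actual run. Given the whole past, the gradients at time $t$ are independent $N(\mu_t,\Sigma)$ vectors. The chain rule and convexity of relative entropy give
\[
\mathrm{KL}(Q'\|Q^{\otimes P})\le\frac P2\sum_{t<T}\E\,\mu_t^\top\Sigma^{-1}\mu_t\le\frac{P\kappa A}2 .
\]
By \eqref{eq:dv} and \eqref{eq:null}, $\E\|\bar Y\|^2\le32\kappa(\kappa A+\E\bar\ell+M/P)$. We multiply by $256c$ and sum over the $W$ offsets, whose site counts add up to $Td$:
\begin{equation}\label{eq:transfer}
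\sum_{t<T}\E\|\bar e_t\|^2\le2^{13}\kappa c\Big(W\kappa A+W\,\E\bar\ell+\frac{Td}P\Big).
\end{equation}

It remains to bound $\E\ell$ for each worker when $\Sigma$ is not diagonal. Since $n_t\le b_t\|a_t\|$, the $t$th term of $\ell$ is at most
\[
4\log(2+1/\delta_t)+2\log(1+\|a_t\|).
\]
Given the past and the layer's other coordinates, each $a_{t,i}$ is Gaussian with variance at least $1/\kappa$. A union bound over pairs of coordinates gives $\Pr(\delta_t\le x)\le d^2\sqrt\kappa\,x$. Hence $\E\log(2+1/\delta_t)\le K\log(2\kappa d)$. Next, $\log(1+\|a_t\|)\le\log(1+d)+\|a_t\|^2/d^2$, and \eqref{eq:crude} gives $\sum_{t<T}\E\|a_t\|^2\le10c^2A+5cTd$. As $c\le d$, we conclude that $\E\ell\le K(T\log(2\kappa d)+A)$. The condition $k\ge\kappa P\log(2\kappa d)$ then implies
\[
W\,\E\bar\ell\le K\Big(\frac{Td}P+\kappa cA\Big).
\]
In both cases \eqref{eq:transfer} is at most $K(\kappa^3c^2A+\kappa cTd/P)$. The claim follows from $d\le\kappa\tr\Sigma$.
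\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that, under Assumption~\ref{as:noise}, LAGS-SGD with $\alpha\le1/(K\kappa^2c_{max}C)$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(v_t)\|^2\le\frac{8\Delta}{\alpha T}+\frac{K\alpha C\sigma^2}P .
\]
For $\alpha=\min\{1/(K\kappa^2c_{max}C),\sqrt{P\Delta/(C\sigma^2T)}\}$, the right side is
\[
O\left(\sqrt{\frac{C\Delta\sigma^2}{PT}}+\frac{\kappa^2c_{max}C\Delta}T\right).
\]
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:cancel} into \eqref{eq:descent}. When $\alpha CD$ is at most a small absolute constant, the last term of \eqref{eq:descent} is at most $A/2+\alpha CT\sigma^2/P$. Rearranging proves the theorem.
\end{proof}

SLGS-SGD is LAGS-SGD with all layers merged into one. Theorem~\ref{thm:upper} applies to it only with the condition number of the whole of $\Sigma$, which is large when the layers have different scales. We now show that the method really does slow down in that case.

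\section{LOWER BOUND FOR ENTIRE-MODEL SPARSIFICATION}\label{sec:lower}
\subsection{Construction}
A noisy layer raises the selection threshold of SLGS-SGD, so a quiet coordinate must accumulate gradient for a long time before it is sent. A single delay of this kind is not enough for our bound, since a large step could make up for it afterwards. We therefore build a function on which a \emph{gate} variable $w$ must reverse direction before each of $N$ \emph{counters} $z_1,\dots,z_N$ can move. We then show that every reversal costs a new delay.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $E=\{0\}\cup[1,\infty)$ and
\[
\Phi(x)=\int_0^x\min\{1,\operatorname{dist}(s,E)\}\,ds,\qquad V(w)=\int_0^{|w|}\min\{1,(s-2)_+\}\,ds .
\]
Let $q$ range over a Euclidean space, possibly of dimension zero. It is needed only in Section~\ref{sec:speedup}. For $1\le j\le N$, put $w_j=(-1)^jw$ and
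\[
r_j=\|q\|^2+z_j^2+\sum_{i<j}(1-z_i)_+^2,\qquad
B_j=\big(1-\psi(32r_j)\big)\big(\arctan w_j+(1+z_j)\psi(w_j)\big).
\]
The hard function is
\[
F(z,w,q)=V(w)+\frac12\|q\|^2-\sum_{j=1}^N\Phi(z_j)-\beta\sum_{j=1}^NB_j .
\]

\begin{lemma}\label{lem:F}
There is an absolute constant $\beta>0$ for which the following hold.
\begin{itemize}
\item[(a)] $\nabla F$ is $2$-Lipschitz, $|\partial_wF|\le2$, and $F(0)-\inf F\le N$.
\item[(b)] If $z_N=0$, then $\|\nabla F\|\ge\beta/10$.
\item[(c)] If $z_j=0$ and $\partial_{z_j}F\ne0$, then $(-1)^jw>1$, $\|q\|<1/4$, and $z_i\neq0$ for all $i<j$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $B_j$ is supported on $\{r_j\le1/16\}$. On this set $|z_j|\le1/4$ and $z_i\ge3/4$ for $i<j$, so different supports are at distance at least $1/2$. The gradient of $r_j$ is $2$-Lipschitz and has norm $2\sqrt{r_j}$. Hence the value of $B=\sum_jB_j$, the norm of its gradient and the Lipschitz constant of its gradient are bounded by an absolute constant $K_0\ge1$. Take $\beta=1/(12K_0)$.

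(a) The derivatives $V'$ and $\Phi'$ are $1$-Lipschitz, $|V'|\le1$, $V\ge0$ and $\Phi\le1/4$. Together with the bounds on $B$, these give all three claims.

(b) Suppose first that $r_j>1/32$ for all $j$. Let $z'$ be a point of $E^N$ nearest to $z$. Then $z'_N=0$, so there is a first index $j$ with $z'_j=0$. For this index, $\|q\|^2+\|z-z'\|^2\ge r_j$. The gradient of $F+\beta B$ thus has squared norm at least $\min\{1,r_j\}>1/32$, and $\|\nabla F\|\ge1/6-1/12\ge\beta/10$.

Suppose next that $r_j\le1/32$ for some $j$. The cutoff factor of $B_j$ then equals $1$ and has zero gradient, and the other $B_i$ vanish nearby. If $w_j\ge2$, then $\partial_{z_j}F=-\Phi'(z_j)-\beta\le-\beta$. If $w_j<2$, then
\[
(-1)^j\partial_wF=V'(w_j)-\frac\beta{1+w_j^2}-\beta(1+z_j)\psi'(w_j).
\]
All three terms are nonpositive. The second is at most $-\beta/10$ when $w_j\ge-3$, and the first equals $-1$ when $w_j<-3$.

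(c) Let $z_j=0$. Then $\Phi'(z_j)=0$ and $\partial_{z_j}r_j=0$. The $B_i$ with $i<j$ do not involve $z_j$, and those with $i>j$ vanish nearby. So $\partial_{z_j}F=-\beta(1-\psi(32r_j))\psi(w_j)$, which is nonzero only if $r_j<1/16$ and $w_j>1$.
\end{proof}

We place $F$ in a layer that has $N$ counter coordinates $z$ and $m$ gate coordinates $y$. Given $\eps$, put
\begin{equation}\label{eq:f}
\theta=\frac{40\eps}{\beta C},\qquad N=\Big\lfloor\frac{2\Delta}{C\theta^2}\Big\rfloor,\qquad
f=\frac{C\theta^2}2F\Big(\frac z\theta,\frac w\theta,\frac q\theta\Big),\qquad w=\frac1{\sqrt m}\sum_{i=1}^my_i .
\end{equation}
Here $q$ is either absent or equal to the component of $y$ orthogonal to the all-ones vector. By Lemma~\ref{lem:F}, $f$ is $C$-smooth, $f(0)-\inf f\le\Delta$, and
\begin{equation}\label{eq:large}
\|\nabla f\|\ge2\eps\quad\text{whenever }z_N=0 .
\end{equation}
When $C\Delta/\eps^2$ exceeds a suitable absolute constant, $N\ge2$ and $N=\Theta(C\Delta/\eps^2)$.

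\subsection{Main Results}
\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. Let $P\ge1$ and $c\ge2$ be integers, and let $C\Delta\ge K\eps^2$ and $\sigma\ge K\sqrt c\,\eps$. Then there are an integer
\[
T\ge\frac{C\Delta\sigma\sqrt c}{K\eps^3}
\]
and a two-layer instance with $c^{(1)}=c^{(2)}=c$ and $\Sigma=\operatorname{diag}(s_1^2I,s_2^2I)$, where $s_1,s_2>0$, such that for every $\alpha>0$ SLGS-SGD satisfies
\[
\Pr\Big(\min_{t<T}\|\nabla f(v_t)\|\ge2\eps\Big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
\textbf{The instance.} Put
\[
\gamma=\frac{100\,\eps}{\beta\sigma\sqrt c},\qquad T=\Big\lceil\frac{N-1}{25\gamma}\Big\rceil .
\]
For large $K$ we have $\gamma\le1/(10^4c)$, and $T\ge c$ has the stated size. Let $k$ be a multiple of $8c$ with $k\ge\max\{200N,10^5\log(8PT)\}$. Take $d=ck$, $d^{(1)}=9k/8$, $d^{(2)}=d-d^{(1)}$ and $k^{(l)}=d^{(l)}/c$. The total budget is $k$.

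Layer~2 carries the function \eqref{eq:f} with $q$ absent and $m=d^{(2)}-N\ge0.4\,ck$. The objective does not depend on layer~1. Choose
\[
s_1^2=\frac{\sigma^2}{2d^{(1)}},\qquad 0<s_2^2\le\frac{s_1^2}{10^6\,T\log(dPT)},
\]
so that $\tr\Sigma\le\sigma^2$. From now on we measure gradients and residuals in units of $s_1$. At any point, all gate coordinates have the same partial derivative. By Lemma~\ref{lem:F}(a), its magnitude is at most $C\theta/(s_1\sqrt m)\le\gamma$.

\textbf{A good event.} For a standard normal $Z$ and $|x|\le1/5$, bounding the normal density gives
\[
\Pr(|x+Z|\le1/8)\le0.1,\qquad\Pr(|x+Z|\le1/6)\ge0.124 .
\]
Apply Hoeffding's inequality to layer~1, conditionally on the past, with the fractions $1/9$ and $0.12$. A union bound shows that, except with probability $2PT\ee^{-k/10^5}\le1/4$, the following holds for all $p$ and $t<T$.
\begin{itemize}
\item[(G1)] If $\|e^p_t\|_\infty\le1/5$, then at least $k$ entries of $a^p_t$ in layer~1 have magnitude above $1/8$, and at most $0.99k$ of them have magnitude above $1/6$.
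\end{itemize}
For a coordinate $i$ of layer~2, let $\tilde a^p_{t,i}$ be the sum of the true derivatives $\mu_{t',i}$ over the times $t'\le t$ after worker $p$ last sent $i$ before $t$. The difference $a^p_{t,i}-\tilde a^p_{t,i}$ is a sum of noise over a time interval. There are at most $dPT^2$ such sums, and each has variance at most $1/(10^6\log(dPT))$. So, except with probability at most $1/4$, we also have the following.
\begin{itemize}
\item[(G2)] $|a^p_{t,i}-\tilde a^p_{t,i}|\le0.005$ for all $p$, all $t<T$ and all $i$ in layer~2.
\end{itemize}
The rest of the proof is deterministic and assumes (G1) and (G2).

\textbf{The threshold stays in a narrow range.} We claim that, for every worker and every $t<T$,
\begin{equation}\label{eq:band}
\text{all sent entries have }|a^p_{t,i}|>1/8,\qquad\text{and all gate entries have }|\tilde a^p_{t,i}|\le0.195 .
\end{equation}
We prove this together with $\|e^p_{t+1}\|_\infty\le1/5$ by induction. By the induction hypothesis, (G1) applies at all times up to $t$, which gives the first assertion.

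Suppose that a gate entry has $|\tilde a^p_{t,i}|>0.195$. Put $n=\lfloor1/(50\gamma)\rfloor\ge200c$. The value $\tilde a$ changes by at most $\gamma$ per step between resets, and restarts from zero. So $t\ge n$, and in each of the preceding $n$ steps this entry was not sent, although $|\tilde a|>0.175$ and hence $|a|>1/6$. In each of those steps, all $k$ sent entries therefore had magnitude above $1/6$. At most $0.99k$ of them were in layer~1 and at most $k/200$ were counters, so at least $k/200$ were gate entries. No gate entry was sent twice in those steps, because within $n$ steps of a reset its magnitude is at most $n\gamma+0.005<1/8$. Thus $m\ge nk/200\ge ck$, which is impossible.

This proves the second assertion. By (G2), no gate entry of $a^p_t$ exceeds $1/5$ in magnitude. So at most $0.99k+N<k$ entries of $a^p_t$ do, and they are all sent. Hence $\|e^p_{t+1}\|_\infty\le1/5$, which completes the induction.

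\textbf{Reversals are slow.} Consider the $Pm$ gate values $\tilde a^p_{t,i}$ of all workers together. From one step to the next, some of them are reset to zero, and then all receive the same increment, of magnitude at most $\gamma$. We claim that their maximum and minimum differ by at most $0.195$. The values start equal, and a common increment preserves the difference. If zero lies between the minimum and the maximum, a reset cannot increase the difference. Otherwise all values have the same sign, and after a reset the difference is at most $0.195$ by \eqref{eq:band}.

Suppose that some worker sends a positive gate entry. By \eqref{eq:band} and (G2), this entry has $\tilde a>0.12$. So all gate values at that time exceed $0.12-0.195=-0.075$, and $n'$ steps later they all exceed $-0.075-n'\gamma$. Sending a negative gate entry requires a value below $-0.12$. The same argument holds with the signs exchanged. Thus any two times at which gate entries of opposite signs are sent, by any workers, are more than $1/(25\gamma)$ apart.

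\textbf{Counting reversals.} Let $\tau_j$ be the first time at which $\partial_{z_j}f(v_t)\ne0$. By (G2) and \eqref{eq:band}, counter $j$ is not sent before time $\min\{\tau_j,T\}$. Suppose that $z_N\ne0$ at some time before $T$, so that $\tau_N<T$. Whenever $\tau_j<T$, we have $z_j=0$ at time $\tau_j$, and Lemma~\ref{lem:F}(c) applies. Going backwards from $j=N$, we obtain $\tau_1<\dots<\tau_N<T$, with $(-1)^jw>0$ at time $\tau_j$.

Put $\tau_0=0$, when $w=0$. During each $[\tau_{j-1},\tau_j)$, the gate $w$ must move in the direction $(-1)^j$, so a gate entry of sign $(-1)^{j+1}$ is sent. These signs alternate, which forces $\tau_N>(N-1)/(25\gamma)$. This contradicts $\tau_N\le T-1$. Hence $z_N=0$ for all $t<T$, and \eqref{eq:large} proves the theorem.
\end{proof}

The proof uses only the signs of the updates. It remains valid if $\bar u_t$ is multiplied by arbitrary positive step sizes that depend on the layer and on the past. Layer-wise learning rates applied after aggregation therefore do not repair SLGS-SGD.

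The example also shows that the aggregation assumption of \cite{shi} cannot simply be deleted. Here $\|\nabla f\|^2=O(C\Delta)$ everywhere, so $\E\|\bar g_t\|^2=O(C\Delta+\sigma^2/P)$. If $\sigma^2$ and $P$ grow in proportion, this second moment stays bounded while $T\to\infty$. So when the whole model is treated as one layer, no convergence bound can depend only on $C$, $\Delta$, $c$ and this second moment.

\section{BOUND OF LAYER-WISE SPEEDUP}\label{sec:speedup}
Fix $C,\Delta,\sigma,P,\kappa$ and an integer $c\ge2$. Consider all instances, of any dimension and layer structure, that satisfy Assumption~\ref{as:noise} and $c_{max}\le c$. Let $T_{\mathrm{LAGS}}$ be the least $T$ for which some step size gives $A/T\le\eps^2$ for LAGS-SGD on all these instances. Define $T_{\mathrm{SLGS}}$ in the same way.

\begin{theorem}\label{thm:exact}
If $C\Delta/\eps^2$ exceeds an absolute constant, then, with implied constants depending only on $\kappa$,
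\[
T_{\mathrm{LAGS}}=\Theta\left(\frac{C\Delta}{\eps^2}\Big(\frac{\sigma^2}{P\eps^2}+c\Big)\right),\qquad
T_{\mathrm{SLGS}}=\Theta\left(\frac{C\Delta}{\eps^2}\Big(\frac{\sigma^2}{P\eps^2}+\frac{\sigma\sqrt c}\eps+c\Big)\right).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:generic}. Theorem~\ref{thm:lower} gives the middle term of $T_{\mathrm{SLGS}}$ when $\sigma\ge K\sqrt c\,\eps$, and otherwise $\sigma\sqrt c/\eps=O(c)$. We prove the other two lower bounds on one-layer instances, where the methods coincide.

\textbf{The term $c$.} Take $\Sigma=0$, $k=N$, $d=ck$ and $m=d-N\ge d/2$. Use \eqref{eq:f} with $q$ equal to the component of $y$ orthogonal to the all-ones vector. All workers act identically, so each step changes at most $k$ coordinates. Define $\tau_j$ as above. Counter $j$ is zero up to time $\tau_j$, so Lemma~\ref{lem:F}(c) shows that the finite $\tau_j$ form an increasing initial segment, with $(-1)^jw>\theta$ and $\|q\|<\theta/4$ at time $\tau_j$. Since $y_i=w/\sqrt m+q_i$, all but $m/16$ of the gate coordinates then have sign $(-1)^j$. At least $7m/8$ coordinates must therefore change between $\tau_{j-1}$ and $\tau_j$. Thus $\tau_N\ge7c(N-1)/16$, and \eqref{eq:large} gives the bound.

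\textbf{The term $\sigma^2/(P\eps^2)$.} This is the usual lower bound for SGD (see \cite{drori}), and we include a short proof. Take $d=k=1$. First let $\Sigma=0$ and
\[
f'(v)=\min\big\{0,\,-2\eps+C(v-\Delta/(4\eps))_+\big\}.
\]
The gap is $\Delta/2+2\eps^2/C\le\Delta$, and $f'(v_t)=-2\eps$ for $t\le\Delta/(8\alpha\eps^2)$. So success requires $T\ge\Delta/(8\alpha\eps^2)$.

Next let $\Sigma=\sigma^2$ and $f(v)=\frac C2(v-\sqrt{2\Delta/C})^2$. Then $\mu_0^2=2C\Delta$ and
\[
\E\mu_{t+1}^2=(1-\alpha C)^2\,\E\mu_t^2+\alpha^2C^2\sigma^2/P .
\]
By induction, $\E\mu_t^2\ge\min\{2C\Delta,\alpha C\sigma^2/(2P)\}$ for all $t$. So success also requires $\alpha C\sigma^2\le2P\eps^2$. Together these conditions give $T\ge C\Delta\sigma^2/(16P\eps^4)$.
\end{proof}

\begin{corollary}\label{cor:ratio}
In the setting of Theorem~\ref{thm:exact}, the ratio $T_{\mathrm{SLGS}}/T_{\mathrm{LAGS}}$ is always $\Omega(1)$ and $O(\sqrt P)$. It is $\Theta(\sqrt P)$ when $\sigma^2=cP\eps^2$.
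\end{corollary}
\begin{proof}
Put $x=\sigma^2/(P\eps^2)$. The ratio has the order of $1+\sqrt P\,\sqrt{xc}/(x+c)$, and $\sqrt{xc}/(x+c)\le1/2$ with equality at $x=c$.
\end{proof}

In the cost model of \cite{shi}, an iteration of LAGS-SGD takes between one half and all of the time of an iteration of SLGS-SGD. Corollary~\ref{cor:ratio} therefore also describes the worst-case wall-clock time to a given accuracy. Theorem~\ref{thm:exact} can also be read as a statement about scalability. LAGS-SGD has linear speedup up to order $\sigma^2/(c\eps^2)$ workers, while SLGS-SGD has it only up to the square root of that number.

\section{CONCLUSION}\label{sec:conclusion}
We determined the worst-case iteration complexities of layer-wise and entire-model Top-$k$ SGD when the noise is Gaussian and well conditioned inside each layer. In this setting the compression term of LAGS-SGD improves from $c_{max}^3/T$ to $c_{max}/T$ and no further. Its advantage over SLGS-SGD, at most a factor of two from pipelining alone, can be of order $\sqrt P$ and no more. The reason is that a threshold set by a layer's own noise lets the workers' residuals cancel, while a threshold set by a noisier layer makes all workers withhold the same signal.

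The comparison is between worst cases and does not rank the methods on each instance. It assumes identically distributed workers and a fixed noise covariance, and we have not optimized the constants. The best dependence on $\kappa$ remains open, as does the question of whether correlated noise requires the budget condition in Assumption~\ref{as:noise}.

\end{document}
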